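# On minimaxity of a handicapped Follow the Leader strategy for dependent experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing one of $K$ experts from i.i.d. loss vectors with an arbitrary joint distribution on $[0,1]^K$, which is the problem of agnostic learning of a finite class. We determine the number of observations needed for excess risk $\varepsilon$ with probability $1-\delta$, including the leading constant. As $\varepsilon\to0$ and $K/\delta\to\infty$, this number is $(1+o(1))H/\varepsilon^2$, where

$$
H=\begin{cases}\frac12\big(\sqrt{\ln K}+\sqrt{\ln(1/\delta)}\big)^2, & \delta\ge K^{-1/9},\\[2pt] \frac23\ln K+2\ln(1/\delta), & \delta\le K^{-1/9}.\end{cases}
$$

In the first range, and only there, dependent experts are no harder than independent ones. Follow the Leader (FL), that is, empirical risk minimization, misses this optimum by a factor of up to $9/8$. So does every strategy that uses only the cumulative losses. The optimum is attained by FL with additive handicaps computed from the empirical covariance. The main tool is a Gaussian inequality: with suitable handicaps, Gallager's bound for independent variables holds for every covariance matrix, provided its parameter is at most $1/3$.

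*Keywords:* Prediction with expert advice; Follow the Leader; Dependent experts; Minimax algorithm; Agnostic learning; Reverse hypercontractivity

## 1. Introduction

A learner who must follow one of $K$ experts, and whose data are i.i.d., will usually pick the expert with the smallest past loss. This strategy is called Follow the Leader (FL) in online learning and empirical risk minimization in statistics. Kotłowski [1] proved that FL, applied to binarized losses, is exactly minimax when the experts are independent of one another. Related optimality results are classical in ranking and selection [2,3].

Classifiers evaluated on a common sample, however, are not independent. For dependent experts, [1] gives a numerical example in which FL is not minimax. It asks for the minimax strategy, and whether some modification of FL reduces the problem to the independent case.

We answer these questions to first order, for the excess risk at confidence level $1-\delta$. Under this criterion the problem is agnostic PAC learning of a finite class. The standard analysis shows that $2\ln(K/\delta)/\varepsilon^2$ observations suffice (see, e.g., [4]), and the order of this bound is known to be right. We find the exact leading term, given in the abstract, and a strategy that attains it.

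The answer has a phase transition. For $\delta\ge K^{-1/9}$, a modification of FL does as well under arbitrary dependence as the best strategy does under independence. For smaller $\delta$, no strategy can. On both sides of the threshold, FL is strictly suboptimal when $\ln(1/\delta)$ is proportional to $\ln K$. The reason is that the cumulative losses are not sufficient: FL makes the best possible use of them, but a minimax strategy must also look at how the experts vary together.

Our modification adds a *handicap* to the cumulative loss of each expert. The difficulty in analyzing it is that noise which hurts the best expert also helps all experts negatively correlated with it. We choose the handicaps so that, in the least favorable scenario, the expert who loses and the expert who wins have the same distribution. Negative correlation then forces positive correlation elsewhere, and this reduces the effective number of competitors. We compare the two effects sharply, using Borell's reverse hypercontractivity [5] and an entropic form of a convexity argument of Chen [6].

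Most earlier work on agnostic learning determines the sample complexity up to constant factors [7,8]. Kontorovich and Pinelis [9] found the exact minimax expected excess risk for the class of all labelings of a finite set, where empirical risk minimization is optimal. Joo [10] describes minimax rules for expected regret in a Gaussian selection problem through least favorable priors. Mulgund [11] identified the covariance that maximizes the expected maximum of Gaussian variables. Variance-dependent offsets were used by Maurer and Pontil [12] for a different purpose, namely faster rates on easy distributions.

Our formula for independent experts is the classical reliability function of orthogonal signals, and the bound in Section 2.3 is Gallager's [13]. Reverse hypercontractivity has recently been applied to Gaussian detection in [14,15]. In particular, the comparison of affinities with second moments in [15] is related to our Lemma 5. To our knowledge, parts (i) and (ii) of Theorem 1 and the inequality of Theorem 2 are new.

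Section 2 defines the problem and states the main theorem. Section 3 proves the Gaussian inequality. Section 4 derives the strategy and the matching lower bounds, and Section 5 lists what remains open.

## 2. Problem setting

### 2.1. Dependent experts in the stochastic setting

Loss vectors $\boldsymbol\ell_1,\dots,\boldsymbol\ell_n$ are drawn i.i.d. from a distribution $P$ on $[0,1]^K$ with mean $\boldsymbol\mu$. Their sum is denoted by $\boldsymbol L_n$. A strategy $\omega$ observes them and selects an expert $\hat k$, possibly at random. We evaluate it by the $(1-\delta)$-quantile of the excess risk of the selected expert:

$$
R_\delta(\omega,P)=\min\Big\{\varepsilon\ge0:\ \Pr\big(\mu_{\hat k}-\min_k\mu_k>\varepsilon\big)\le\delta\Big\}.
$$

The probability includes the learner's randomization. The excess risk of [1] is the expectation of the same random variable.

The minimax value is $R^*=\inf_\omega\sup_PR_\delta(\omega,P)$. We compare it with two other values:

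- $R^*_{\rm cum}$, where the infimum is restricted to *cumulative* strategies. These use the data only through $\boldsymbol L_n$, as do FL and its regularized or perturbed versions with a preset learning rate.
- $R^*_{\rm ind}$, where the supremum is restricted to product distributions.

### 2.2. The minimax values

Put $A=\ln K$ and $B=\ln(1/\delta)$, and define

$$
H_\rho=\frac{(1+\rho)(B+\rho A)}{2\rho},\qquad H=\min_{0<\rho\le1/3}H_\rho,\qquad H_{\rm ind}=\min_{0<\rho\le1}H_\rho,\qquad H_{\rm cum}=\tfrac12\big(\sqrt{A+B}+\sqrt B\big)^2 .
$$

The unconstrained minimizer of $H_\rho$ is $\rho=\sqrt{B/A}$, which gives Table 1. As functions of $(A,B)$, all three are homogeneous of degree one, continuous on $[0,\infty)^2$, and at least $(A+B)/2$.

**Table 1.** Leading terms of $n\varepsilon^2$.

| | $B\le A/9$ | $A/9\le B\le A$ | $B\ge A$ |
|---|---|---|---|
| $H_{\rm ind}$ | $\frac12(\sqrt A+\sqrt B)^2$ | $\frac12(\sqrt A+\sqrt B)^2$ | $A+B$ |
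| $H$ | $\frac12(\sqrt A+\sqrt B)^2$ | $\frac23A+2B$ | $\frac23A+2B$ |
| $H_{\rm cum}$ | $\frac12(\sqrt{A+B}+\sqrt B)^2$ | $\frac12(\sqrt{A+B}+\sqrt B)^2$ | $\frac12(\sqrt{A+B}+\sqrt B)^2$ |

**Theorem 1.** *Let $K\ge2$, $\delta\le1/4$ and $n$ vary in any way such that $\ln(K/\delta)\to\infty$ and $\ln(K/\delta)/n\to0$. Then:*

*(i) $R^*=(1+o(1))\sqrt{H/n}$, attained by the handicapped FL strategy of Section 4.1;*

*(ii) $R^*_{\rm cum}=(1+o(1))\sqrt{H_{\rm cum}/n}$, attained by FL;*

*(iii) $R^*_{\rm ind}=(1+o(1))\sqrt{H_{\rm ind}/n}$, attained by FL.*

*The lower bound in (i) holds already in binary classification with a class of at most $K$ classifiers, even if the learner may output a classifier outside the class.*

Since $R^*$ is nonincreasing in $n$, part (i) gives the sample complexity stated in the abstract. Elementary algebra shows that $1<H_{\rm cum}/H\le9/8$ for all $A,B>0$, with equality at $\delta=K^{-1/3}$. At that point the standard bound on $n\varepsilon^2$ is $8B$, FL needs $4.5B$, and the optimum is $4B$.

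### 2.3. Handicaps and Gallager's bound

For $\eta>0$ and $\boldsymbol h\in\mathbb R^K$, the *handicapped leader* is an expert $\hat k$ minimizing $\eta L_{n,j}+h_j$. FL is the case $\boldsymbol h=\boldsymbol 0$. For $\rho\in(0,1]$, let

$$
\Psi_k(\boldsymbol x)=\Big(\sum_{j=1}^Ke^{x_j-x_k}\Big)^\rho .
$$

Let $k$ be a best expert and $\boldsymbol x=\eta(n\boldsymbol\mu-\boldsymbol L_n)$. If $\mu_{\hat k}-\mu_k>\varepsilon$, then $(x_{\hat k}-h_{\hat k})-(x_k-h_k)>\eta n\varepsilon$. By Markov's inequality,

$$
\Pr(\mu_{\hat k}-\mu_k>\varepsilon)\le e^{-\rho\eta n\varepsilon}\,\mathbb E\Psi_k(\boldsymbol x-\boldsymbol h). \tag{1}
$$

Suppose that, with $\sigma^2=n\eta^2/4$, we have

$$
\mathbb E\Psi_k(\boldsymbol x-\boldsymbol h)\le K^\rho e^{\rho(1+\rho)\sigma^2/2}. \tag{2}
$$

The choice $\eta=4\varepsilon/(1+\rho)$ then bounds (1) by $K^\rho e^{-2\rho n\varepsilon^2/(1+\rho)}$. This is at most $\delta$ when $n\varepsilon^2\ge H_\rho$.

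For independent experts, take $\boldsymbol h=\boldsymbol 0$. Inequality (1) remains valid if the term $j=k$ is omitted from $\Psi_k$. Independence, Jensen's inequality and Hoeffding's lemma bound the remaining expectation by

$$
\Big(\sum_{j\ne k}\mathbb Ee^{x_j}\Big)^\rho\,\mathbb Ee^{-\rho x_k}\le K^\rho e^{\rho(1+\rho)\sigma^2/2}.
$$

This holds for every $\rho\le1$ and proves the upper bound in Theorem 1(iii). The lower bound is proved in Appendix B.

## 3. Gaussian losses

We now show that handicaps restore (2) for every Gaussian covariance, as long as $\rho\le1/3$.

**Theorem 2.** *Let $\boldsymbol G$ be a centered Gaussian vector in $\mathbb R^K$ with variances at most $\sigma^2$, and let $0<\rho\le1/3$. The convex function $\boldsymbol h\mapsto\max_k\mathbb E\Psi_k(\boldsymbol G-\boldsymbol h)$ attains its minimum, and*

$$
\min_{\boldsymbol h}\max_k\ \mathbb E\Psi_k(\boldsymbol G-\boldsymbol h)\le K^\rho e^{\rho(1+\rho)\sigma^2/2}.
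$$

By Section 2.3, Gaussian losses with a known covariance and variances at most $1/4$ therefore admit $R_\delta\le\sqrt{H/n}$, with no error term.

The constant $1/3$ cannot be increased. For $K=2$ and $G_2=-G_1$ of variance $\sigma^2$, the left-hand side is at least $e^{2\rho^2\sigma^2}$. If $\rho>1/3$, this exceeds the right-hand side for large $\sigma$.

### 3.1. Tools

Write $G_j=v_j\cdot Z$, where $|v_j|\le\sigma$ and $Z$ has the standard Gaussian law $\gamma$ on $\mathbb R^K$. For a random vector $X$, let $D(X)$ be the relative entropy of its law with respect to $\gamma$. For a finitely valued $J$, the conditional relative entropy is

$$
D(X\mid J)=D(X)+I(X;J),
$$

where $I$ denotes mutual information. We use three known facts.

- **Variational principle.** For probability measures $\nu,\pi$, we have $\mathbb E_\nu\phi\le{\rm KL}(\nu\|\pi)+\ln\mathbb E_\pi e^\phi$, with equality if $d\nu\propto e^\phi d\pi$.

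- **Föllmer's representation** [16, Proposition 1, Theorem 2, Lemma 10]. For a Brownian motion $W$ and any adapted process $u$, we have $D(W_1+\int_0^1u_s\,ds)\le\frac12\mathbb E\int_0^1|u_s|^2ds$. On a suitable probability space, every law of finite relative entropy can be written in this form with equality.

- **Reverse hypercontractivity** [5]. Let $T_\tau g(x)=\mathbb Eg(\tau x+\sqrt{1-\tau^2}Z)$ for a positive function $g$. If $p'<p<1$ and $0\le\tau\le\sqrt{(1-p)/(1-p')}$, then $\|T_\tau g\|_{L^{p'}(\gamma)}\ge\|g\|_{L^p(\gamma)}$.

Fix a distribution $q$ on $\{1,\dots,K\}$. We call $(X,J)$ a *pair* if $D(X)<\infty$ and $J\sim q$. Then $\mathbb E|X|^2<\infty$, so all expectations below are finite. For real $t$, define

$$
F_t(X,J)=t\,\mathbb E[v_J\cdot X]-\frac{t^2}2\mathbb E|v_J|^2-I(X;J).
$$

Expanding the Gaussian density gives

$$
D(X)-F_t(X,J)=D(X-tv_J\mid J)\ge0. \tag{3}
$$

### 3.2. Three lemmas

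The first lemma shows that a large value of $F_t$, for either sign of $t$, produces positively correlated experts.

**Lemma 3.** *For every pair $(X,S)$ there are jointly distributed $J_1,J_2\sim q$ such that $r=\mathbb E[v_{J_1}\cdot v_{J_2}]\ge0$ and, for all real $t$,*

$$
2F_t(X,S)\le D(X)+t^2r-I(J_1;J_2).
$$

**Proof.** Given $X$, draw $J_1,J_2$ independently from the conditional law of $S$. Then $r=\mathbb E\big|\mathbb E[v_S\mid X]\big|^2\ge0$ and $I(X;J_1,J_2)=2I(X;S)-I(J_1;J_2)$. Expanding as in (3),

$$
0\le D\big(X-tv_{J_1}-tv_{J_2}\mid J_1,J_2\big)=D(X)-2F_t(X,S)+t^2r-I(J_1;J_2).\qquad\square
$$

The second lemma adapts the drift-scaling argument of [6].

**Lemma 4.** *For every pair $(X,J)$ there is a pair $(Y,J')$ with*

$$
D(Y)-\tfrac13F_1(Y,J')\le D(X)-\tfrac23F_1(X,J).
$$

**Proof.** Represent the law of $X$ as that of $W_1+U$, where $U=\int_0^1u_s\,ds$ attains equality in Föllmer's representation. Put $X_t=W_1+tU$, so that $D(X_t)\le t^2D(X)$.

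Using fresh randomness, draw $J'$ from the conditional law of $J$ given $X=X_1$. By data processing, $I(X_t;J')\le I(X;J)$. Hence

$$
F_1(X_t,J')\ge\varphi(t):=\mathbb E[v_{J'}\cdot X_t]-\tfrac12\mathbb E|v_J|^2-I(X;J).
$$

The function $\varphi$ is affine and $\varphi(1)=F_1(X,J)$. By (3), $\varphi(3/2)\le D(X_{3/2})\le\frac94D(X)$. Therefore

$$
F_1(X_{1/2},J')\ge2\varphi(1)-\varphi(3/2)\ge2F_1(X,J)-\tfrac94D(X).
$$

Since $D(X_{1/2})\le\frac14D(X)$, the choice $Y=X_{1/2}$ works. $\square$

The third lemma goes in the direction opposite to Lemma 3. It shows that positively correlated experts force a deficit in $F_1$.

**Lemma 5.** *For any pairs $(X,J)$ and $(Y,J')$, and any jointly distributed $J_1,J_2\sim q$ with $r=\mathbb E[v_{J_1}\cdot v_{J_2}]$,*

$$
\Big(D(X)-\tfrac23F_1(X,J)\Big)+\Big(D(Y)-\tfrac13F_1(Y,J')\Big)\ge\tfrac29r-I(J_1;J_2).
$$

**Proof.** Let $g(x)=\sum_jq_je^{v_j\cdot x-|v_j|^2/2}$ and $f=T_{2/3}\,g$. Then $\mathbb Ef(Z)=1$, and $\ln f$ and $\ln g$ grow at most linearly. We compare both brackets with

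$$
\Lambda=\sum_kq_k\ln\mathbb E\big[g(Z+\tfrac23v_k)^{1/3}\big].
$$

For the first bracket, the variational principle gives

$$
D(X)\ge\mathbb E\ln f(X),\qquad D(X-v_J\mid J)\ge-\tfrac12\mathbb E\ln f(X)-\sum_kq_k\ln\mathbb E\big[f(Z+v_k)^{-1/2}\big].
$$

Add these with weights $1/3$ and $2/3$. The terms $\mathbb E\ln f(X)$ cancel, and (3) yields

$$
D(X)-\tfrac23F_1(X,J)\ge-\tfrac23\sum_kq_k\ln\mathbb E\big[f(Z+v_k)^{-1/2}\big].
$$

Now $f(\cdot+v_k)=T_{2/3}\big[g(\cdot+\frac23v_k)\big]$. Reverse hypercontractivity applies with $p=1/3$ and $p'=-1/2$, because $(1-p)/(1-p')=4/9$. It gives

$$
\Big(\mathbb E\big[f(Z+v_k)^{-1/2}\big]\Big)^{-2}\ge\Big(\mathbb E\big[g(Z+\tfrac23v_k)^{1/3}\big]\Big)^3 .
$$

Consequently,

$$
D(X)-\tfrac23F_1(X,J)\ge\Lambda. \tag{4}
$$

For the second bracket, realize the variables so that $J_2=J'$, and $J_1$ is conditionally independent of $Y$ given $J_2$. The variational principle, applied conditionally on $J_1$, gives

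$$
\Lambda\ge\tfrac13\mathbb E\ln g(Y+\tfrac23v_{J_1})-D(Y)-I(J_1;Y).
$$

Apply it again to the sum defining $g$, with $\pi=q$ and with $\nu$ the conditional law of $J_2$ given $(Y,J_1)$:

$$
\begin{aligned}
\mathbb E\ln g(Y+\tfrac23v_{J_1})&\ge\mathbb E[v_{J_2}\cdot Y]+\tfrac23r-\tfrac12\mathbb E|v_{J_2}|^2-I(J_2;Y,J_1)\\
&=F_1(Y,J')+\tfrac23r-I(J_1;J_2\mid Y).
\end{aligned}
$$

By the chain rule and conditional independence,

$$
I(J_1;Y)+\tfrac13I(J_1;J_2\mid Y)\le I(J_1;J_2,Y)=I(J_1;J_2).
$$

Thus $D(Y)-\frac13F_1(Y,J')\ge\frac29r-I(J_1;J_2)-\Lambda$. Adding (4) completes the proof. $\square$

### 3.3. Balancing the handicaps

**Proof of Theorem 2.** The functions $\Lambda_k(\boldsymbol h)=\ln\mathbb E\Psi_k(\boldsymbol G-\boldsymbol h)$ are smooth, convex, and unchanged when a constant is added to all handicaps. By Jensen's inequality, $\Lambda_k(\boldsymbol h)\ge\rho(h_k-h_j)$ for all $j$. Hence $\max_k\Lambda_k$ attains its minimum $\Lambda^*$ at some $\boldsymbol h$. By first-order optimality, there is a distribution $q$, supported on $\{k:\Lambda_k(\boldsymbol h)=\Lambda^*\}$, with

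$$
\sum_kq_k\nabla\Lambda_k(\boldsymbol h)=0. \tag{5}
$$

Define a triple $(S,X,J)$ as follows:

- $S\sim q$.
- Given $S=k$, the vector $X$ has $\gamma$-density proportional to $\big(\sum_je^{(v_j-v_k)\cdot x-h_j+h_k}\big)^\rho$.
- Given $(S,X)$, the index $J$ equals $j$ with probability proportional to $e^{v_j\cdot X-h_j}$.

Differentiation gives $\partial_j\Lambda_k=\rho\big(\mathbf 1[j=k]-\Pr(J=j\mid S=k)\big)$. Thus (5) says that $J\sim q$. In particular, $(X,S)$ and $(X,J)$ are both pairs, and $\mathbb Eh_J=\mathbb Eh_S$.

Let ${\rm Ent}$ denote Shannon entropy. Using the equality case of the variational principle, first for $X$ and then for $J$, we get

$$
\Lambda^*=\rho\,\mathbb E[(v_J-v_S)\cdot X]+\rho\,{\rm Ent}(J\mid X)-D(X\mid S).
$$

Since ${\rm Ent}(J\mid X)\le\ln K-I(X;J)$, it follows that

$$
\Lambda^*\le\rho\ln K+\frac{\rho(1+\rho)}2\sigma^2+\Big(\rho F_1(X,J)+F_{-\rho}(X,S)-D(X)\Big).
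$$

It remains to show that the last bracket is nonpositive. Take $J_1,J_2$ and $r\ge0$ from Lemma 3 applied to $(X,S)$, and write $I_{12}=I(J_1;J_2)$. That lemma gives

$$
F_{-\rho}(X,S)\le\tfrac12D(X)+\tfrac12\rho^2r-\tfrac12I_{12}.
$$

Lemmas 4 and 5 together give $2\big(D(X)-\frac23F_1(X,J)\big)\ge\frac29r-I_{12}$, that is,

$$
F_1(X,J)\le\tfrac32D(X)-\tfrac16r+\tfrac34I_{12}.
$$

The bracket is therefore at most

$$
\frac{3\rho-1}2D(X)+\frac{\rho(3\rho-1)}6\,r+\frac{3\rho-2}4I_{12},
$$

and each term is nonpositive for $\rho\le1/3$. $\square$

## 4. Losses in a bounded interval

### 4.1. Handicapped FL

We now return to arbitrary distributions on $[0,1]^K$. Given $\varepsilon$ and $\delta$, set

$$
\rho=\min\Big\{\frac13,\sqrt{\frac{\ln(2/\delta)}{\ln K}}\Big\},\qquad\eta=\frac{4\varepsilon}{1+\rho},\qquad\tau=\varepsilon^{2/3},\qquad m=\Big\lceil\frac{\ln(4K^2/\delta)}{2\tau^2}\Big\rceil,\qquad n'=n-2m.
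$$

The *handicapped FL* strategy $\omega^{\rm hfl}$ has three steps.

1. From the first $2m$ trials, compute $\hat\Sigma=\frac1{2m}\sum_{i=1}^m(\boldsymbol\ell_{2i}-\boldsymbol\ell_{2i-1})(\boldsymbol\ell_{2i}-\boldsymbol\ell_{2i-1})^\top$.
2. Let $\boldsymbol h$ solve the convex problem of Theorem 2 for $\boldsymbol G\sim N(\boldsymbol0,n'\eta^2\hat\Sigma)$.
3. Select the handicapped leader on the remaining $n'$ trials.

**Theorem 6.** *There are universal constants $C,\varepsilon_0>0$ with the following property. Let $K\ge2$, $\delta\le1/4$, $\varepsilon\le\varepsilon_0$, and $H'=H(\ln K,\ln(2/\delta))$. If $n\ge(1+C\varepsilon^{2/3})H'/\varepsilon^2$, then $R_\delta(\omega^{\rm hfl},P)\le\varepsilon$ for every $P$ on $[0,1]^K$.*

The proof replaces the loss vectors by Gaussian vectors one at a time, as in Lindeberg's method. The next lemma, proved in Appendix A, bounds the relative error of one replacement, with no dependence on $K$.

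**Lemma 7.** *Let $\boldsymbol Y,\boldsymbol Y'$ be centered random vectors, each coordinate $\xi$ of which satisfies $\mathbb Ee^{t\xi}\le e^{t^2/2}$ for all real $t$. Suppose their covariance matrices differ by at most $\tau$ in every entry. Then for all $\boldsymbol x$, all $k$, and all $\rho,\eta\in(0,1]$,*

$$
\mathbb E\Psi_k(\boldsymbol x+\eta\boldsymbol Y)\le e^{C_0\rho\eta^2(\eta+\tau)}\,\mathbb E\Psi_k(\boldsymbol x+\eta\boldsymbol Y'),
$$

*where $C_0$ is universal.*

**Proof of Theorem 6.** The matrix $\hat\Sigma$ is an unbiased estimate of the covariance $\Sigma$ of $P$. Each of its entries is an average of $m$ independent variables in $[-\frac12,\frac12]$. By Hoeffding's inequality, all entries of $\hat\Sigma-\Sigma$ are at most $\tau$ in absolute value, except with probability at most $2K^2e^{-2m\tau^2}\le\delta/2$. Condition on an outcome of the first $2m$ trials with this property.

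Apply Lemma 7 to each of the remaining trials, with $\boldsymbol Y=\boldsymbol\mu-\boldsymbol\ell_t$ and $\boldsymbol Y'\sim N(\boldsymbol0,\hat\Sigma)$. Then apply Theorem 2 with $\sigma^2=n'\eta^2(\frac14+\tau)$. By (1), the conditional failure probability is at most

$$
K^\rho\exp\Big(-\rho\eta n'\varepsilon+\frac{\rho(1+\rho)}2n'\eta^2\big(\tfrac14+\tau\big)+C_0n'\rho\eta^2(\eta+\tau)\Big)\le K^\rho\exp\Big(-\frac{2\rho n'\varepsilon^2}{1+\rho}(1-C_1\tau)\Big)
$$

for a universal $C_1$. By the choice of $\rho$, this is at most $\delta/2$ when $n'\varepsilon^2(1-C_1\tau)\ge H'$.

Finally, $\ln(4K^2/\delta)\le4H'$, so for small $\varepsilon$ we have $2m\le5H'/\tau^2=5\tau H'/\varepsilon^2$. The required bound on $n'$ thus follows from the assumption on $n$, for suitable $C$ and $\varepsilon_0$. $\square$

Since $H'/H\to1$ as $K/\delta\to\infty$, this proves the upper bound in Theorem 1(i).

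### 4.2. No strategy does better

We first fix notation common to all the lower bounds. Put

$$
\lambda=\ln(K/\delta)\to\infty,\qquad u=\sqrt{2\lambda/n}\to0.
$$

By passing to subsequences, we may assume that $A/\lambda\to a^2$ and $B/\lambda\to b^2$, where $a,b\ge0$ and $a^2+b^2=1$. We fix $c\in(0,1)$, and let $c\to1$ at the end of each argument.

We will use that the relative entropy between two random signs with means $\theta,\theta'=O(u)$ is $(\theta-\theta')^2/2+o(u^2)$.

**Lemma 8.** *Let $P,P'$ be single-trial distributions with $|\ln(dP'/dP)|=O(u)$ and ${\rm KL}(P'\|P)=(\kappa+o(1))u^2/2$. Then, uniformly over events $E$ determined by the $n$ trials and the learner's randomization,*

$$
{\Pr}_P(E)\ge e^{-(\kappa+o(1))\lambda}\big({\Pr}_{P'}(E)-o(1)\big). \tag{6}
$$

*In particular, suppose that $\kappa=c^2b^2$, and that $P=P'$ if $b=0$. Then $\Pr_{P'}(E)\ge1/3$ eventually implies $\Pr_P(E)>\delta$.*

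**Proof.** Under $P'$, the log-likelihood ratio of the sample has mean $(\kappa+o(1))\lambda$ and variance $O(\lambda)$. By Chebyshev's inequality, it exceeds its mean by more than $\lambda^{2/3}$ with probability $o(1)$. Changing measure outside this event gives (6). The last claim follows from $\delta=e^{-(b^2+o(1))\lambda}$ if $b>0$, and from $\delta\le1/4$ if $b=0$. $\square$

**Proof of the lower bound in Theorem 1(i).** The construction combines one binary decision with one search among many candidates. Let $M=\lfloor K/2\rfloor$. On the domain $\{\star\}\cup\{\pm1\}^M$, consider the classifiers

$$
f_{s,i}(\star)=s,\qquad f_{s,i}(x)=x_i,\qquad s\in\{\pm1\},\ i\le M.
$$

If $K$ is odd, one of them is repeated. The learner sees labeled examples and outputs any classifier $f$. Expert strategies for the zero-one losses are a special case.

Put $\beta=\min\{b,a/3\}$. By Table 1,

$$
4(b^2-\beta^2)+(a+\beta)^2=2H(a^2,b^2).
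$$

We can therefore fix $\alpha\in(0,1)$ such that

$$
2\sqrt\alpha\sqrt{b^2-\beta^2}+\sqrt{1-\alpha}\,(a+\beta)\ge c\sqrt{2H(a^2,b^2)}. \tag{7}
$$

Define $P_{s,i}$ as follows. With probability $\alpha$, the instance is $\star$ and the label is a sign with mean $s\theta_0$. Otherwise, the instance $x$ is uniform on the cube and the label has mean $\theta x_i$. Here

$$
\theta_0=\frac{cu\sqrt{b^2-\beta^2}}{\sqrt\alpha},\qquad\theta=\frac{cu(a+\beta)}{\sqrt{1-\alpha}}.
$$

Let $P'_i$ be the same distribution with $(\theta_0,\theta)$ replaced by $(0,cua/\sqrt{1-\alpha})$, and let $P_0$ be the one with $(0,0)$.

Write $\hat f(i)=2^{-M}\sum_xf(x)x_i$. Under $P_{s,i}$, the best classifier is $f_{s,i}$, and the excess risk of $f$ is

$$
\alpha\theta_0\,\mathbf1[f(\star)\ne s]+(1-\alpha)\,\theta\,\frac{1-\hat f(i)}2 .
$$

Let $E_{s,i}$ be the event that $f(\star)\ne s$ and $\hat f(i)\le1-c$. If $a=0$, then $\theta=0$ and we drop the second condition. By (7), on $E_{s,i}$ the excess risk is at least

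$$
\tfrac12c^3u\sqrt{2H(a^2,b^2)}=(c^3+o(1))\sqrt{H/n}.
$$

It remains to find $(s,i)$ with $\Pr_{P_{s,i}}(E_{s,i})>\delta$. By Bessel's inequality, at most $(1-c)^{-2}$ indices satisfy $\hat f(i)>1-c$. If $a>0$, then (6), applied to $P_0$ and $P_i'$ with $\kappa=c^2a^2$, gives

$$
\frac1M\sum_i{\Pr}_{P'_i}\big(\hat f(i)>1-c\big)\le o(1)+\frac{e^{(c^2a^2+o(1))\lambda}}{M(1-c)^2}=o(1),
$$

because $\ln M=(a^2+o(1))\lambda$. Moreover, $P'_i$ does not depend on $s$. So, whether or not $a=0$, the average of $\Pr_{P'_i}(E_{s,i})$ over $(s,i)$ tends to $1/2$. Eventually one of these probabilities is at least $1/3$. Since ${\rm KL}(P'_i\|P_{s,i})=(c^2b^2+o(1))u^2/2$, Lemma 8 finishes the proof. $\square$

### 4.3. Cumulative losses are not sufficient

The hard case for FL has a single best expert whose losses are negatively correlated with those of all the others. The covariance matrix singles this expert out, but the cumulative losses can hide it.

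**Proof of Theorem 1(ii).** By Hoeffding's inequality, the following two statements hold together with probability at least $1-\delta$:

- no expert's average loss falls below its mean by more than $\sqrt{\ln(2K/\delta)/(2n)}$;
- the average loss of a fixed best expert exceeds its mean by at most $\sqrt{\ln(2/\delta)/(2n)}$.

The excess risk of FL is then at most the sum of these two numbers, which is $(1+o(1))\sqrt{H_{\rm cum}/n}$.

For the lower bound we may assume $a>0$, since otherwise $H_{\rm cum}/H\to1$ and part (i) applies. Then $b<1$. Let $\theta=cu(1+cb)$.

In each trial, draw a hidden sign $\zeta$. Given $\zeta$, draw independent signs $g_1,\dots,g_K$ with

$$
\mathbb E[g_i\mid\zeta]=\theta-c\zeta,\qquad\mathbb E[g_j\mid\zeta]=b\zeta\quad(j\ne i),
$$

and give expert $j$ the loss $(1-g_j)/2$. Call the joint distribution $P_i$ if $\zeta$ is fair, and $P'_i$ if $\mathbb E\zeta=cbu$.

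Under $P_i$, every expert other than $i$ has excess risk $\theta/2\ge(c^2+o(1))\sqrt{H_{\rm cum}/n}$. Also, ${\rm KL}(P'_i\|P_i)=(c^2b^2+o(1))u^2/2$. By Lemma 8, it suffices to show that every cumulative strategy satisfies

$$
\frac1K\sum_i{\Pr}_{P'_i}(\hat k=i)\to0. \tag{8}
$$

The law of the hidden signs does not depend on $i$, and their average is $(cb+o(1))u$ with probability $1-o(1)$. Condition on such a sequence. The counts $N_j=n-L_{n,j}$ are then independent. Let $p_1$ be the mass function of $N_i$, and $p_0$ that of every other count. Each is a convolution of two binomial laws with $(\frac12+o(1))n$ trials and with parameters bounded away from $0$ and $1$. In particular, $\max p_1=O(n^{-1/2})$.

Both laws have standard deviation $O(\sqrt n)=o(nu)$. So with probability $1-o(1)$, the count $N_i$ exceeds the mean of $p_0$ by

$$
d=\frac n2\big(\theta-(c+b)cbu+o(u)\big)=(ca^2+o(1))\frac{nu}2 .
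$$

We bound $p_0(N_i)$ from below on this event. There are at least $\sqrt n$ ways to split $N_i$ between the two binomials of $p_0$ so that each exceeds its mean by $d/2+O(\sqrt n)$. Their parameters are $(1\pm b)/2$, so both have variance $a^2/4$ per trial. The standard bound

$$
\Pr({\rm Bin}(l,p)=j)\ge(2l)^{-1/2}e^{-l\,{\rm KL}({\rm Ber}(j/l)\|{\rm Ber}(p))}
$$

shows that each split has probability at least $n^{-1}\exp\big(-(2+o(1))d^2/(na^2)\big)$. Hence

$$
p_0(N_i)\ge n^{-1/2}e^{-(c^2a^2+o(1))\lambda},\qquad\frac{p_1(N_i)}{p_0(N_i)}\le e^{(c^2a^2+o(1))\lambda}.
$$

This ratio is the density of the vector of counts with respect to $p_0^{\otimes K}$. Under $p_0^{\otimes K}$, which does not depend on $i$, the probabilities of the events $\{\hat k=i\}$ sum to one. The left-hand side of (8) is therefore at most $o(1)+e^{(c^2a^2+o(1))\lambda}/K=o(1)$. $\square$

The losses in this example are binary, so the binarization of [1] does not help.

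## 5. Conclusions and open problems

We determined, to first order, the minimax high-probability excess risk of choosing among $K$ arbitrarily dependent experts, and with it the leading constant in agnostic learning of finite classes. FL is first-order optimal for independent experts and among cumulative strategies, but not in general. Handicaps computed from the covariance close the gap. They recover the performance available under independence exactly when $\delta\ge K^{-1/9}$.

**Open problems.** Our minimax statements are asymptotic and concern quantiles. The exact finite-horizon strategies for the three expected-value criteria of [1] are not determined here. The handicaps also depend on $\delta$, and we do not know whether one strategy can be first-order minimax at all confidence levels at once. Finally, when $\ln(K/\delta)$ is proportional to $n$, the Gaussian comparison loses a constant factor, and the optimal error exponent would require a discrete counterpart of Theorem 2.

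## Appendix A. Proof of Lemma 7

Let $w_j=e^{x_j}/\sum_ie^{x_i}$, $d_j=Y_j-Y_k$ and $\bar d=\sum_jw_jd_j$. Then $\Psi_k(\boldsymbol x+s\boldsymbol Y)=\Psi_k(\boldsymbol x)\psi(s)$, where

$$
\psi=e^{\rho\phi},\qquad\phi(s)=\ln\sum_jw_je^{sd_j}\ge s\bar d.
$$

We have $\psi(0)=1$ and $\mathbb E\psi'(0)=\rho\,\mathbb E\bar d=0$. Moreover,

$$
\mathbb E\psi''(0)=\rho\,\mathbb E\Big[\sum_jw_jd_j^2-(1-\rho)\bar d^{\,2}\Big].
$$

This is a linear function of the covariance matrix, and the absolute values of its coefficients sum to at most $8\rho$.

The derivatives $\phi',\phi'',\phi'''$ are the first three cumulants of $d_j$ under the weights $w_je^{sd_j-\phi(s)}$. If $M_3$ is the third absolute moment under these weights, then $|\phi'''|\le8M_3$, $|\phi'\phi''|\le M_3$ and $|\phi'|^3\le M_3$. Therefore

$$
|\psi'''(s)|=\psi\,\big|\rho\phi'''+3\rho^2\phi'\phi''+\rho^3\phi'^3\big|\le12\rho\sum_jw_j|d_j|^3e^{sd_j-(1-\rho)s\bar d}.
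$$

By the Cauchy–Schwarz inequality, $\mathbb Ee^{td_j}\le e^{2t^2}$ for all $t$, and by convexity the same bound holds for $\bar d$. Hölder's inequality then gives $\mathbb E|\psi'''(s)|\le C'\rho$ for $s\in[0,1]$, with $C'$ universal.

Let $\tilde\psi$ be the corresponding function for $\boldsymbol Y'$. Taylor's formula with integral remainder yields

$$
\mathbb E\psi(\eta)-\mathbb E\tilde\psi(\eta)\le4\rho\eta^2\tau+C'\rho\eta^3/3 .
$$

By Jensen's inequality, $\mathbb E\tilde\psi(\eta)\ge1$. The additive bound thus implies the claimed multiplicative one. $\square$

## Appendix B. Proof of the lower bound in Theorem 1(iii)

We use the notation of Section 4.2. Let the losses be $(1-g_j)/2$ for independent signs $g_j$. Under $Q_i^p$, the sign $g_i$ has mean $pu$ and the others are fair. Every expert other than $i$ then has excess risk $pu/2$.

*Case $b\le a$.* Here $a>0$. Comparing $Q_i^{ca}$ with fair signs by (6), we get

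$$
\frac1K\sum_i{\Pr}_{Q_i^{ca}}(\hat k=i)\le o(1)+\frac{e^{(c^2a^2+o(1))\lambda}}K=o(1).
$$

By Lemma 8, for some $i$ the event $\hat k\ne i$ has probability greater than $\delta$ under $Q_i^{c(a+b)}$. On this event the excess risk is $c(a+b)u/2=(c+o(1))\sqrt{H_{\rm ind}/n}$.

*Case $b>a$.* Here $a<1/\sqrt2$. Take $p=c\sqrt2$, with $c$ close enough to $1$ that $p/2>a$. Let $Q_{ij}$ give mean $pu/2$ to both $g_i$ and $g_j$, and mean zero to the other signs. Let $E_{ij}$ be the event that $i$ and $j$ both have strictly smaller cumulative loss than every other expert. Hoeffding's inequality and a union bound show that $\Pr_{Q_{ij}}(E_{ij})\to1$.

For fixed $i$, the events $E_{ij}$ with $j\ne i$ are disjoint. For each pair $i\ne j$, at least one of $\hat k\ne i$ and $\hat k\ne j$ holds. Applying (6) to $Q_i^p$ and $Q_{ij}$, with $\kappa=p^2/2=c^2$, we obtain

$$
\frac1K\sum_i{\Pr}_{Q_i^p}(\hat k\ne i)\ge\frac1K\sum_i\sum_{j\ne i}{\Pr}_{Q_i^p}\big(E_{ij},\ \hat k\ne i\big)\ge\frac{K-1}2\,e^{-(c^2+o(1))\lambda}.
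$$

The right-hand side eventually exceeds $\delta$, because $a^2-c^2>-b^2$. The excess risk of a wrong choice is $pu/2=c\sqrt{\lambda/n}=(c+o(1))\sqrt{H_{\rm ind}/n}$. $\square$
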